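# Distribution-Free and Efficient Partial Common Principal Component Analysis with Two or More Observations per Subject

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the estimation of eigenvectors shared by the covariance matrices of $n$ subjects, each contributing $T$ independent mean-zero observations of fixed dimension. For fixed $T$, the existing consistency theorem needs Gaussian fourth moments, independent eigenvalues, distinct eigenvalues of the mean covariance matrix and a known number of shared eigenvectors. We remove all four conditions when $T\ge2$. Under finite fourth moments alone, a spectral algorithm recovers the number of shared eigenvectors and estimates them at rate $(nT)^{-1/2}$, as either $n$ or $T$ grows. No method can do so when $T=1$, even for Gaussian data. For fixed $T\ge 2$, given slightly more than four moments and uniqueness of the shared eigenvectors, a one-step update is asymptotically normal. It attains the semiparametric efficiency bound when the subject distributions have smooth positive densities that are either reflection symmetric or uniformly nondegenerate. In the symmetric case, which includes Gaussian data, we give this bound in closed form. A second update that exploits the symmetry is as accurate as if the population of subjects were known up to a rotation.

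**Key words:** Incidental parameters; Partial common principal components; Root-$n$ consistency; Semiparametric efficiency.

## 1. Introduction

Common principal component analysis describes several covariance matrices through one orthonormal basis (Flury, 1984). In partial common principal component analysis (PCPCA), only $k$ of the $p$ basis vectors are shared (Flury, 1987). This suits studies in which each subject has a covariance matrix of their own, and interest lies in the directions common to all subjects.

Most of the theory keeps the number of matrices fixed, so that each can be estimated consistently. This includes the likelihood theory of Flury (1986, 1987), the subspace tests of Schott (1999), the spectral models of Boik (2002), the efficient rank-based estimators of Hallin et al. (2014) and the tests of Xu et al. (2021). Recent high-dimensional work treats a subspace shared by two spiked covariance matrices (Yoon et al., 2026) or by a collection of low-rank matrices (Agterberg, 2026). Bachoc et al. (2022) allow many short blocks of Gaussian data, with all components shared.

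The closest work is Wang et al. (2021), who let the number $n$ of subjects grow while the number $T$ of observations per subject stays fixed. Following Krzanowski (1984), they take the eigenvectors of the pooled sample covariance matrix as candidates, and then keep the $k$ candidates that deviate least from commonality. Their Theorems 1 and 2 establish consistency under four conditions: Gaussian fourth moments, independent eigenvalues, distinct eigenvalues of the mean covariance matrix, and known $k$. The last two are also needed when $T\to\infty$. The theorems give no rate or limiting distribution, and the accompanying test for $k$ is justified for Gaussian data with uniformly distributed individual eigenvectors.

In this paper, we show that none of the four conditions is needed once $T\ge2$. With finite fourth moments, we estimate $k$ consistently and the common eigenvectors at rate $(nT)^{-1/2}$ (Theorem 1). The condition $T\ge2$ cannot be dropped (Theorem 2). We then find the best possible asymptotic covariance for fixed $T$, where each subject's entire distribution is an incidental parameter in the sense of Neyman and Scott (1948). Under the additional moment, uniqueness and density conditions stated in Section 3, we attain it both in the distribution-free model (Theorems 3 and 4) and in the Gaussian model (Theorem 5). The gain over the pooled estimator can be arbitrarily large.

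Several tools come from elsewhere. Diagonalizing a generic element of an approximate commutant is due to Maehara and Murota (2011); see He and Kressner (2022) for related randomized methods. Trigonometric weights for conditional moment restrictions go back to Bierens (1982). Approaching efficiency through a growing set of moments follows Chamberlain (1987), Newey (1988) and Hristache and Patilea (2011). Our lower bound uses a form of Hoeffding's (1977) description of unbiased estimators of zero, in the spirit of Bonhomme (2012).

Section 2 sets out the model. Section 3 gives the estimators and theorems, Section 4 works through two examples, and Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2. Model and assumptions

Subject $i$ has a mean-zero distribution $P_i$ on $\mathbb R^p$ with covariance matrix $\Sigma_i$, where $p\ge2$ is fixed. Given $P_1,\dots,P_n$, the observations $y_{it}\sim P_i$ ($t=1,\dots,T$) are independent. We consider two regimes.

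**Assumption A** (for $n\to\infty$): The $P_i$ are independent draws from a law $G$, $E|y_{11}|^4<\infty$, and $T\ge2$. The value of $T$ may be fixed or may vary with $n$.

**Assumption B** (for $T\to\infty$): The number $n$ and the distributions $P_1,\dots,P_n$ are fixed, and each $P_i$ has finite fourth moments. Here $G$ denotes the uniform law on $P_1,\dots,P_n$.

Throughout, $P\sim G$ is a generic subject with covariance $\Sigma$, and $y_1,y_2,\dots$ are independent draws from $P$. We write $Y=(y_1,\dots,y_T)$, $Q$ for its law, and $y_{-t}$ for $Y$ without $y_t$.

DEFINITION 1: A unit vector is a *common eigenvector* if it is almost surely an eigenvector of $\Sigma$. Let $\mathcal V$ be the span of the common eigenvectors and $k=\dim\mathcal V$. A *common basis* is a $p\times k$ matrix $\Gamma=(\gamma_1,\dots,\gamma_k)$ of orthonormal common eigenvectors.

Completing $\Gamma$ to an orthogonal matrix $O=(o_1,\dots,o_p)$ gives the PCPCA model
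$$O^\top\Sigma O=\mathrm{diag}(\lambda_1,\dots,\lambda_k,\Psi),\tag{1}$$
where the $(p-k)\times(p-k)$ block $\Psi$ has no common eigenvector. The values $k=0$ and $k=p$ are allowed. The basis is unique up to signs and order exactly when $\mathrm{pr}(\lambda_j\ne\lambda_l)>0$ for all $j\neq l$.

For $T\ge2$, Assumptions A and B are implied by the assumptions with the same names in Wang et al. (2021). They allow a different distributional shape for every subject, arbitrary dependence among $\lambda_1,\dots,\lambda_k,\Psi$, and even $E\Sigma=I$.

## 3. Estimation

### 3.1 *Estimating the number of common eigenvectors and a common basis*

Pooling discards the variation of $\Sigma$ between subjects. We retain it by weighting each observation with a function of another observation from the same subject. For $\omega\in\mathbb R^p$, put $c_\omega(y)=\cos(\omega^\top y)+\sin(\omega^\top y)$ and
$$\widehat S(\omega)=\frac1{nT(T-1)}\sum_{i=1}^n\sum_{s\ne t}c_\omega(y_{is})\,y_{it}y_{it}^\top .$$
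The pooled covariance matrix is $\widehat S(0)$. With $[B,X]=BX-XB$ and $\nu=N(0,I_p)$, define for symmetric $X$
$$\mathrm{Dev}(X)^2=\int\|[\widehat S(\omega),X]\|_F^2\,d\nu(\omega).\tag{2}$$
This is a quadratic form on the space $\mathbb S$ of symmetric $p\times p$ matrices, which we equip with the Frobenius inner product.

**Algorithm 1** Spectral estimation of $k$ and $\Gamma$.

*Input:* The data $\{y_{it}\}$. Set $\tau=(nT)^{-1/4}$.

1. Let $\widehat\Pi$ project $\mathbb S$ onto the span of the eigenvectors of the form (2) whose eigenvalues are at most $\tau^2$.
2. Draw a standard Gaussian element $Z$ of $\mathbb S$, independently of the data. Compute orthonormal eigenvectors $x_1,\dots,x_p$ of the matrix $\widehat\Pi Z$.
3. Keep those $x_j$ for which $\mathrm{Dev}(x_jx_j^\top)\le\tau$.

*Output:* The number $\widehat k$ of vectors kept and the matrix $\widetilde\Gamma$ that they form.

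THEOREM 1: *Under Assumption A as $n\to\infty$, and under Assumption B as $T\to\infty$,*
$$\mathrm{pr}(\widehat k=k)\to1,\qquad \min_\Gamma\|\widetilde\Gamma-\Gamma\|_F=O_p\{(nT)^{-1/2}\},$$
*where the minimum is over common bases.*

No eigenvalue separation is assumed, and $\Gamma$ need not be unique. The next theorem shows that two observations per subject are necessary.

THEOREM 2: *Let $T=1$. In each case below there are two laws $G$, supported on nonsingular Gaussian distributions and with all moments of $\Sigma$ finite, that give the data the same distribution.*

*(1) For any $p\ge2$, one law has $k=0$ and the other has $k=p$.*

*(2) For $p=3$, both laws have $k=1$ and $E\Sigma$ has distinct eigenvalues, but the two common eigenvectors are orthogonal.*

Wang et al. (2021) do allow $T=1$, a case that Theorem 1 does not cover. Their argument relies on independence of the eigenvalues, and their limit $1/T$ for the deviation also uses that $\lambda_j$ is uncorrelated with $\Psi$. In part (2), $\lambda_1$ and $\Psi$ are dependent.

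### 3.2 *Efficient estimation without distributional restrictions*

**Assumption C** (for limiting distributions): Assumption A holds with $T$ fixed, $E|y_1|^{4+\delta}<\infty$ for some $\delta>0$, $k\ge1$, and $\Gamma$ is unique up to signs and order.

There are $d=kp-k(k+1)/2$ pairs $(j,l)$ with $j\le k$ and $j<l\le p$. Indexing by these pairs, define
$$A(\theta)=\sum_{(j,l)}\theta_{jl}(e_le_j^\top-e_je_l^\top),\qquad v(z)=\begin{pmatrix}z\\ (z_jz_l)_{(j,l)}\end{pmatrix}\in\mathbb R^{p+d}.$$
The error of an estimator is measured by $\vartheta(\widehat\Gamma)=(o_l^\top\widehat\gamma_j)_{(j,l)}\in\mathbb R^d$, after its columns are signed and ordered to be closest to $\Gamma$. These are local coordinates around $\Gamma$.

Model (1) says that $E\{v(O^\top y_t)\mid P\}=0$. Let $\Omega$ be the covariance matrix of $v(O^\top y_t)$ given $P$. Let $D$ be the $(p+d)\times d$ matrix, also depending on $P$, whose first $p$ rows vanish and whose other rows are given by
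$$(D\theta)_{jl}=(\lambda_j-\lambda_l)\theta_{jl}\quad(l\le k),\qquad \{(D\theta)_{jl}\}_{l>k}=(\lambda_jI-\Psi)(\theta_{jl})_{l>k}.\tag{3}$$

For a bounded continuous function $h$ that is symmetric in its $T-1$ arguments, put
$$f_h(Y)=\frac1T\sum_{t=1}^Th(y_{-t})^\top v(O^\top y_t).$$
Each $f_h$ has mean zero given $P$. We call a $(p+d)\times d$ matrix-valued $h$ *admissible* if $E\{h(y_{-1})^\top D\}=I_d$. Let $\psi$ be the element of smallest norm in the $L^2(Q)$ closure of $\{f_h:h\text{ admissible}\}$, and let $V_T=E(\psi\psi^\top)$.

To estimate $\psi$, enumerate as $b_1,b_2,\dots$ the real trigonometric polynomials on $\mathbb R^p$ that have rational frequencies, rational coefficients and $\sup|b_a|\le1$. For an orthogonal matrix $U$, stack the vectors
$$g_K(Y;U)=\Big(\frac1T\sum_{t=1}^T\Big\{\prod_{s\ne t}b_a(y_s)\Big\}v(U^\top y_t)\Big)_{a\le K}.\tag{4}$$

**Algorithm 2** One-step update.

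*Input:* The data $Y_i=(y_{i1},\dots,y_{iT})$, the output of Algorithm 1, and estimating functions $g_K$ built with $\widehat k$ in place of $k$. Set $K=\lceil\log n\rceil$.

1. Complete $\widetilde\Gamma$ to an orthogonal matrix $\widetilde O$. Write $\bar g(U)=n^{-1}\sum_ig_K(Y_i;U)$.
2. Compute $\widehat J=-\partial_\theta\,\bar g(\widetilde Oe^{A(\theta)})|_{\theta=0}$ and $\widehat W=n^{-1}\sum_ig_K(Y_i;\widetilde O)g_K(Y_i;\widetilde O)^\top+K^{-1}I$.
3. Set $\widehat V=(\widehat J^\top\widehat W^{-1}\widehat J)^{-1}$ and $\widehat\theta=\widehat V\widehat J^\top\widehat W^{-1}\bar g(\widetilde O)$.

*Output:* The first $\widehat k$ columns $\widehat\Gamma$ of $\widetilde Oe^{A(\widehat\theta)}$. If step 3 is undefined, return $\widetilde\Gamma$.

THEOREM 3: *Under Assumption C, admissible functions exist, and Algorithm 2 with (4) satisfies*
$$\sqrt n\,\vartheta(\widehat\Gamma)=n^{-1/2}\sum_{i=1}^n\psi(Y_i)+o_p(1)\ \xrightarrow{d}\ N(0,V_T).$$
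*If $\widetilde O$ is labelled so that it converges to $O$, then $\widehat V\xrightarrow{P}V_T$. If each $\gamma_j$ belongs to a simple eigenvalue of $E\Sigma$, then $V_T\preceq V_{\rm pool}$, the asymptotic covariance of the correctly selected eigenvectors of the pooled covariance matrix.*

Optimality requires some regularity of the true distributions.

**Assumption D** (for lower bounds): Almost every $P$ has a positive, continuously differentiable density $\pi_P$, and $E\{|y_1|^2|\nabla\log\pi_P(y_1)|^2\}<\infty$. In addition, at least one of the following holds almost surely.

(1) *Symmetry:* $\pi_P$ is invariant under $-I$ and under $R_j=I-2\gamma_j\gamma_j^\top$ for $j\le k$.

(2) *Uniform nondegeneracy:* $\pi_P\ge c$ on a fixed ball and $E(|y_1|^4\mid P)\le C$, for constants $c,C>0$.

Gaussian distributions satisfy Assumption D(1) whenever $E(\mathrm{tr}\,\Sigma\;\mathrm{tr}\,\Sigma^{-1})<\infty$. Assumption D(2) permits skewed distributions. Assumption D restricts only the point at which the bound is evaluated. The model $\mathcal M$ consists of all laws that satisfy Assumption C with the given $k$.

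THEOREM 4: *Suppose that Assumptions C and D hold.*

*(1) The matrix $V_T$ is the semiparametric efficiency bound at $G$ in $\mathcal M$. Precisely, there is a family of paths $\epsilon\mapsto G_\epsilon$ in $\mathcal M$, starting at $G$ and with common bases $\Gamma_\epsilon$, such that any estimators $\vartheta_n$ and any subconvex loss $\ell$ satisfy*
$$\sup_F\liminf_{n\to\infty}\max_{F}E_{G_{1/\sqrt n}}\,\ell\big[\sqrt n\{\vartheta_n-\vartheta(\Gamma_{1/\sqrt n})\}\big]\ge E\,\ell\{N(0,V_T)\}.$$
*Here $F$ ranges over finite sets of paths. Algorithm 2 with (4) is regular along these paths and attains equality for bounded continuous $\ell$.*

*(2) Under Assumption D(1), with $\bar D=E(D\mid y_{-1})$ and $\bar\Omega=E(\Omega\mid y_{-1})$,*
$$V_T^{-1}=T\,E(\bar D^\top\bar\Omega^{-1}\bar D).\tag{5}$$

*(3) The matrix $TV_T$ is nonincreasing in $T\ge2$ and converges to $\mathcal I^{-1}$, where $\mathcal I=E(D^\top\Omega^{-1}D)$.*

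For Gaussian data, (5) is block diagonal. Its entry for the rotation of $\gamma_j$ towards another common eigenvector $\gamma_l$ is
$$T\,E\left[\frac{\{E(\lambda_j-\lambda_l\mid y_2,\dots,y_T)\}^2}{E(\lambda_j\lambda_l\mid y_2,\dots,y_T)}\right].\tag{6}$$
Conditioning on nothing in (6) would give the precision of the pooled estimator. Conditioning on $P$ would give the likelihood-based precision of Flury (1986). With finite $T$, each observation is best weighted by what the other $T-1$ observations reveal about the subject.

### 3.3 *Efficient estimation for Gaussian and other symmetric data*

If Assumption D(1) is known to hold, more estimating functions are available. Enumerate as $\phi_1,\phi_2,\dots$ the functions $\cos\langle\omega,Y\rangle$ and $\sin\langle\omega,Y\rangle$ with $\omega\in\mathbb Q^{p\times T}$, in such a way that the frequency of $\phi_a$ has norm at most $a$. For $U$ with columns $u_j$, let
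$$g_K(Y;U)=\big(\phi_a(Y)-\phi_a\{(I-2u_ju_j^\top)Y\}\big)_{a\le K,\ j\le k}.\tag{7}$$
Let $s(Y)$ be the score at $\theta=0$ in the parametric family of laws of $Oe^{A(\theta)}O^\top Y$. In this family $G$ is known up to a rotation. Write $\mathcal J_T=E(ss^\top)$ for its Fisher information.

THEOREM 5: *Under Assumptions C and D(1), Algorithm 2 with (7) satisfies*
$$\sqrt n\,\vartheta(\widehat\Gamma)=\mathcal J_T^{-1}n^{-1/2}\sum_{i=1}^ns(Y_i)+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal J_T^{-1}).$$
*If almost every $P$ is Gaussian, then $V_T^{-1}\preceq\mathcal J_T\preceq T\mathcal I$, and $V_T\mathcal J_T\to I_d$ as $T\to\infty$.*

Thus, in the Gaussian model, not knowing $k$ or the law of the covariance matrices costs nothing asymptotically, for any $T\ge2$. Dropping Gaussianity raises the bound from $\mathcal J_T^{-1}$ to $V_T$, and this relative cost vanishes as $T$ grows.

### 3.4 *Computational complexity*

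Because $\int c_\omega(x)c_\omega(y)\,d\nu(\omega)=\exp(-|x-y|^2/2)$, the form (2) is a finite sum with Gaussian kernel weights. Algorithm 1 therefore takes $O\{(nT)^2p^2+nTp^4+p^6\}$ operations. Algorithm 2 solves linear systems of dimension $O(kp\log n)$. Neither algorithm involves nonconvex optimization or a simulated null distribution.

## 4. Analytic examples

### 4.1 *Selection with non-Gaussian data*

Let $p=4$ and $k=2$. Take $x\sim N\{0,\mathrm{diag}(\lambda_1,\lambda_2,\Psi)\}$ with constant $\lambda_1,\lambda_2$ and bounded random $\Psi$, such that $E\Sigma$ has distinct eigenvalues. Observe $y=(\xi x_1,\xi x_2,x_3,x_4)$, where $\xi$ is bounded, is drawn independently for each observation, and has $E\xi^2=1$.

As $n\to\infty$, the deviation metric of Wang et al. (2021) tends to $(E\xi^4+2)/(3T)$ for each common eigenvector. Its limits for the other two candidates do not depend on the law of $\xi$. For any fixed $T$ and large enough $E\xi^4$, their algorithm therefore selects exactly the two wrong vectors, with probability tending to one. Theorems 1 and 3 apply to this example for every $T\ge2$.

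### 4.2 *The gain over pooling*

Let $p=k=2$ with Gaussian data. Suppose that $(\lambda_1,\lambda_2)$ equals $(a,1)$ with probability $w\in(0,1)$ and $(1,a)$ otherwise, where $a>1$. By (6),
$$V_T^{-1}=\frac{T(a-1)^2}{a}E(m^2),\qquad m=\tanh\Big\{\frac12\log\frac w{1-w}+\frac{a-1}{4a}\sum_{t=2}^T(y_{t1}^2-y_{t2}^2)\Big\}.$$
The precision of the pooled estimator has $(2w-1)^2$ in place of $E(m^2)$. As $w\to1/2$, the quantity $E(m^2)$ stays bounded away from zero. Hence $V_{\rm pool}/V_T\to\infty$, already for $T=2$.

## 5. Discussion

Two independent observations per subject suffice to recover the partial common structure without Gaussianity, eigenvalue conditions or knowledge of $k$. Under Assumptions C and D, they also suffice for efficient estimation.

The results have four main limitations. First, they are for fixed $p$ and fixed $G$. They are not uniform over laws with nearly common eigenvectors, and we have not studied finite-sample choices of $\tau$, $K$ or the kernel bandwidth. Second, efficiency is proved only for fixed $T$; when $T$ grows, we prove the rate. Third, Theorem 3 holds without Assumption D, but we do not know whether $V_T$ is then always the efficiency bound in $\mathcal M$. Finally, we assume known means and independence over time. Temporal dependence of unknown form is a natural next problem for imaging applications.

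## Supporting Information

We use Hoeffding's (1948) inequality: a U-statistic of order $m$ based on $N$ independent, identically distributed observations has variance at most $m/N$ times the variance of its symmetric kernel.

### S.1 *Proof of Theorem 1*

*Step 1: the commutant.* Let $\mathcal C\subset\mathbb S$ consist of the matrices that commute with every matrix in the support of $\Sigma$. Let $\Pi$ be the projection onto $\mathcal C$. Group the common eigenvectors by their eigenvalue, viewed as a function on that support. This gives orthogonal subspaces $E_1,\dots,E_q$ with sum $\mathcal V$.

Every $X\in\mathcal C$ preserves each $E_a$, and hence preserves $\mathcal V^\perp$. Conversely, every symmetric matrix supported on one $E_a$ belongs to $\mathcal C$. Therefore
$$\mathcal C=\mathrm{Sym}(E_1)\oplus\dots\oplus\mathrm{Sym}(E_q)\oplus\mathcal C',\tag{S1}$$
where $\mathcal C'$ consists of the members of $\mathcal C$ supported on $\mathcal V^\perp$.

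If $X\in\mathcal C'$, the eigenspace of a nonzero eigenvalue of $X$ lies in $\mathcal V^\perp$ and is invariant under $\Sigma$. It cannot be a line, since $\mathcal V^\perp$ contains no common eigenvector. Thus $\|X\|_{\rm op}\le\|X\|_F/\sqrt2$. For a unit vector $x$ with component $x_{\mathcal V}$ in $\mathcal V$, it follows that
$$\|\Pi(xx^\top)\|_F^2\le|x_{\mathcal V}|^4+1/2.\tag{S2}$$

*Step 2: identification.* Let $S(\omega)=E\{c_\omega(y_2)y_1y_1^\top\}$, and define $\mathcal AX=[S(\cdot),X]$ as an element of matrix-valued $L^2(\nu)$. Since $S(\omega)=E\{c_\omega(y_2)\Sigma\}$, we have $\mathcal C\subset\ker\mathcal A$.

Conversely, suppose that $\mathcal AX=0$. By continuity, $E\{c_\omega(y_2)[y_1y_1^\top,X]\}=0$ for all $\omega$. Using $\pm\omega$ and the uniqueness of Fourier transforms, we get $E([y_1y_1^\top,X]\mid y_2)=0$. Take the inner product with $[y_2y_2^\top,X]$; the product is integrable because $E|y_1|^4<\infty$. This gives $E\|[\Sigma,X]\|_F^2=0$.

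Hence $\ker\mathcal A=\mathcal C$, and there is $\kappa>0$ with $\|\mathcal AX\|\ge\kappa\|(I-\Pi)X\|_F$ for all $X$.

*Step 3: sampling error.* Put $r=(nT)^{-1/2}$ and $S_n(\omega)=E\{\widehat S(\omega)\mid P_1,\dots,P_n\}$. Define $\widehat{\mathcal A}$ and $\mathcal A_n$ from $\widehat S$ and $S_n$, so that $\mathrm{Dev}(X)=\|\widehat{\mathcal A}X\|$. Given the $P_i$, the matrix $\widehat S(\omega)$ is an average of $n$ independent U-statistics of order two. Since $c_\omega^2\le2$,
$$E\int\|\widehat S-S_n\|_F^2\,d\nu\le\frac{4E|y_1|^4}{nT}.$$
Under Assumption B, $S_n=S$. Under Assumption A, $E\int\|S_n-S\|_F^2\,d\nu\le2E|y_1|^4/n$. In both cases $\mathcal A_n\Pi=0$ almost surely. Therefore
$$\|\widehat{\mathcal A}\Pi\|=O_p(r),\qquad\|\widehat{\mathcal A}-\mathcal A\|=o_p(1).$$

We have $r/\tau\to0$ and $\tau\to0$. By the Courant–Fischer theorem, with probability tending to one, exactly $\dim\mathcal C$ singular values of $\widehat{\mathcal A}$ are at most $\tau$ and the others are at least $\kappa/2$. On this event $\|(I-\widehat\Pi)\Pi\|\le2\|\widehat{\mathcal A}\Pi\|/\kappa$. The two projections have equal rank, so $\|\widehat\Pi-\Pi\|=O_p(r)$.

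*Step 4: candidates.* By (S1), the blocks of $\Pi Z$ are independent, and its block on $E_a$ is a standard Gaussian symmetric matrix. The eigenvalues of such a block are almost surely distinct and have continuous distributions. Hence the $k$ eigenvalues from $E_1,\dots,E_q$ are almost surely simple eigenvalues of $\Pi Z$. Their eigenvectors form a common basis $\Gamma$.

The corresponding eigenvalue gaps are positive random variables whose law does not depend on $n$ or $T$. Also $\|\widehat\Pi Z-\Pi Z\|_F=O_p(r)$. By the Davis–Kahan theorem, $k$ of the candidates lie within $O_p(r)$ of the columns of $\Gamma$, up to sign.

*Step 5: selection.* For a candidate $x$ near $\pm\gamma_j$, we have $\gamma_j\gamma_j^\top\in\mathcal C$, so
$$\mathrm{Dev}(xx^\top)\le\|\widehat{\mathcal A}\Pi\|+\|\widehat{\mathcal A}\|\,\|xx^\top-\gamma_j\gamma_j^\top\|_F=O_p(r).$$
Any other candidate is orthogonal to these $k$ candidates, so $|x_{\mathcal V}|=o_p(1)$. By (S2) and Step 2, it has $\mathrm{Dev}(xx^\top)\ge\kappa/\sqrt2-o_p(1)$. With probability tending to one, the threshold $\tau$ separates the two groups. ∎

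### S.2 *Proof of Theorem 2*

The characteristic function of one observation is $x\mapsto E\exp(-x^\top\Sigma x/2)$. If $W$ is Wishart$_m(m,I)$ and $\chi\sim\chi^2_m$, then $x^\top Wx$ and $\chi|x|^2$ have the same law for every $x$. The matrix $W$ has no common eigenvector when $m\ge2$.

For (1), take $m=p$ and compare $\Sigma=W$ with $\Sigma=\chi I$.

For (2), take $m=2$. Under the first law, $\Sigma$ is $\mathrm{diag}(1,W)$ with probability $1/3$ and $\mathrm{diag}(\chi,\chi,1)$ otherwise. Under the second, it is $\mathrm{diag}(1,\chi,\chi)$ with probability $1/3$ and $\mathrm{diag}(W,1)$ otherwise. The characteristic functions agree, and both means equal $\mathrm{diag}(5/3,2,4/3)$. The only common eigenvectors are $\pm e_1$ under the first law and $\pm e_3$ under the second. ∎

### S.3 *Proof of Theorem 3*

The following lemma serves both (4) and (7). Put $J_K=-E\,\partial_\theta g_K(Y;Oe^{A(\theta)})|_{\theta=0}$, and abbreviate $g_K=g_K(Y;O)$.

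LEMMA S1: *Let Assumption C hold, and let $g_K$ be (4) or (7). Suppose that $Eg_K=0$ for all $K$ and that some $J_K$ has rank $d$. Let $\psi_g$ be the element of smallest norm in the $L^2(Q)$ closure of $\bigcup_K\{C^\top g_K:C^\top J_K=I_d\}$. Then*
$$\sqrt n\,\vartheta(\widehat\Gamma)=n^{-1/2}\sum_i\psi_g(Y_i)+o_p(1).$$
*Moreover, $\widehat V\xrightarrow{P}E(\psi_g\psi_g^\top)$ when $\widetilde O$ is labelled to converge to $O$.*

*Proof.* By Theorem 1, we may work on the event $\widehat k=k$.

*Choice of frame.* Let $R$ be block diagonal, with a $k\times k$ signed permutation block and an orthogonal block. Replacing $U$ by $UR$ multiplies $g_K(Y;U)$ by an orthogonal matrix that does not depend on $Y$ or $U$. Conjugation by $R$ acts orthogonally on the parameter $\theta$ of $A(\theta)$. Hence replacing $\widetilde O$ by $\widetilde OR$ changes the final frame only by the right factor $R$, and changes $\widehat V$ by the corresponding orthogonal conjugation.

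The first $k$ columns of $Oe^{A(\theta)}$ give a local chart of the orthonormal $p\times k$ matrices. By Theorem 1 and the uniqueness of $\Gamma$, we may therefore assume that $\widetilde O=Oe^{A(\tilde\theta)}$ with $\tilde\theta=O_p(n^{-1/2})$.

*Estimated weights.* Below, $c$ denotes a constant that may change between occurrences. The vector $g_K$ has $O(K)$ coordinates. For $\|U\|_{\rm op}\le2$, each coordinate and its first two derivatives in $U$ are bounded by a constant times $K^2(1+|Y|^2)$. Put $W_K=E(g_Kg_K^\top)+K^{-1}I$.

We may assume $\delta\le4$, and we set $\rho=1+\delta/4$. For independent, identically distributed centered variables, the inequality of von Bahr and Esseen (1965) gives $E|n^{-1}\sum_iX_i|^\rho\le2n^{1-\rho}E|X_1|^\rho$. Apply it entrywise at $O$, and use the derivative bounds to pass from $O$ to $\widetilde O$. With $\alpha=1-1/\rho\in(0,1/2]$, we obtain
$$\|\widehat W-W_K\|+\|\widehat J-J_K\|=O_p(K^cn^{-\alpha}),\qquad|\bar g(O)|=O_p(K^cn^{-1/2}).$$

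Define $V^{(K)}=(J_K^\top W_K^{-1}J_K)^{-1}$, $C_K=W_K^{-1}J_KV^{(K)}$ and $\widehat C=\widehat W^{-1}\widehat J\widehat V$. Both $W_K$ and $\widehat W$ dominate $K^{-1}I$, and the norms of $W_K$ and $J_K$ are $O(K^c)$. Increasing $K$ appends rows to $J_K$, so its smallest singular value is eventually bounded away from zero. Consequently
$$\|C_K\|=O(K^c),\qquad\|\widehat C-C_K\|+\|\widehat V-V^{(K)}\|=O_p(K^cn^{-\alpha}).$$

*Expansion.* Since $O=\widetilde Oe^{-A(\tilde\theta)}$, Taylor's theorem gives $\bar g(\widetilde O)=\bar g(O)-\widehat J\tilde\theta+O_p(K^c/n)$. Multiplying by $\widehat C^\top$ and using $\widehat C^\top\widehat J=I$, we get $\widehat\theta=\widehat C^\top\bar g(O)-\tilde\theta+O_p(K^c/n)$. The final frame is $Oe^{A(\tilde\theta)}e^{A(\widehat\theta)}$. As $K=\lceil\log n\rceil$,
$$\vartheta(\widehat\Gamma)=\tilde\theta+\widehat\theta+O_p(K^c/n)=C_K^\top\bar g(O)+o_p(n^{-1/2}).\tag{S3}$$

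*Limit of the weights.* The matrix $C_K$ minimizes $E|C^\top g_K|^2+\|C\|_F^2/K$ subject to $C^\top J_K=I$. A matrix feasible at one value of $K$ stays feasible at larger values when padded with zeros. Therefore
$$\limsup_K\big(E|C_K^\top g_K|^2+\|C_K\|_F^2/K\big)\le E|\psi_g|^2.$$
Because $\psi_g$ has the smallest norm in a closed affine set containing $C_K^\top g_K$,
$$E|C_K^\top g_K-\psi_g|^2=E|C_K^\top g_K|^2-E|\psi_g|^2\to0.$$
It also follows that $\|C_K\|_F^2/K\to0$, so $V^{(K)}=C_K^\top W_KC_K\to E(\psi_g\psi_g^\top)$. Finally, $n^{-1/2}\sum_i(C_K^\top g_K-\psi_g)(Y_i)$ has mean zero and variance tending to zero. With (S3), this proves the lemma. ∎

From now on we use coordinates in which $O=I$. Define $\dot v(y)\theta=\frac{d}{d\epsilon}v(e^{\epsilon A(\theta)}y)|_{\epsilon=0}$. Its first $p$ entries are $A(\theta)y$, and the others are the $(j,l)$ entries of $[A(\theta),yy^\top]$. By (1) and (3), $E\{\dot v(y_1)\mid P\}=D$.

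*Admissible functions exist.* Otherwise, some $\theta\ne0$ satisfies $E\{h(y_{-1})^\top D\theta\}=0$ for all bounded continuous symmetric vector-valued $h$. Take $h(y_{-1})=\sum_{t\ge2}h_0(y_t)$, where $h_0$ is $\dot v(\cdot)\theta$ truncated coordinatewise, and let the truncation level grow. Dominated convergence gives $E|D\theta|^2=0$.

By (3) and the uniqueness of $\Gamma$, we then have $\theta_{jl}=0$ for $l\le k$. A nonzero vector $(\theta_{jl})_{l>k}$ would be, after normalization, a common eigenvector of $\Psi$. Hence $\theta=0$, a contradiction.

*The functions (4) are rich enough.* Let $\mu$ be the marginal of $y_{-1}$ under the finite measure $(1+|y_1|^4)\,dQ$. Both $h\mapsto f_h\in L^2(Q)$ and $h\mapsto E\{h(y_{-1})^\top D\}=E\{h(y_{-1})^\top\dot v(y_1)\}$ are continuous on $L^2(\mu)$.

Trigonometric polynomials with rational frequencies are dense in $L^2(\mu)$, by the uniqueness of Fourier transforms. By polarization, their symmetrizations lie in the span of the products $\prod_{t\ge2}b_a(y_t)$. Thus each admissible $h$ is an $L^2(\mu)$ limit of functions $h_m$ with entries in that span. Multiplying $h_m$ on the right by matrices tending to $I_d$ makes them admissible.

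For (4), each $C^\top g_K$ is an $f_h$, and $C^\top J_K=E\{h(y_{-1})^\top D\}$. Hence some $J_K$ has rank $d$, and $\psi_g=\psi$. Lemma S1 and the central limit theorem give the first two assertions.

*Comparison with pooling.* Each coordinate of $\psi$ is orthogonal to every scalar $f_h$ with $E\{h(y_{-1})^\top D\}=0$. Therefore
$$E(f_hf_h^\top)-V_T=E\{(f_h-\psi)(f_h-\psi)^\top\}\succeq0\quad\text{for every admissible }h.\tag{S4}$$
Let $u$ be the last $d$ entries of $v$, and let $D_0$ be the last $d$ rows of $E(D)$. Under the simple-eigenvalue condition, $D_0$ is invertible by (3). The pooled eigenvectors solve $\sum_{i,t}u(U^\top y_{it})=0$. By the implicit function theorem, their influence function is $D_0^{-1}T^{-1}\sum_tu(y_t)$. This is $f_h$ for a constant admissible $h$, so (S4) applies. ∎

### S.4 *Proof of Theorem 4*

*Step 1: the rotation score.* Let $q(Y)=\int\prod_t\pi_P(y_t)\,dG(P)$ be the density of $Q$. It is positive, and lower semicontinuous by Fatou's lemma. Hence it is bounded away from zero on compact sets.

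Define $\sigma_P$ by $\sigma_P(y)^\top\theta=-\{A(\theta)y\}^\top\nabla\log\pi_P(y)$. Fix $\theta$ and write $A=A(\theta)$. The joint densities $\prod_t\pi_P(e^{-\epsilon A}y_t)$ of $(P,Y)$ are positive and continuously differentiable in $\epsilon$, with finite Fisher information that does not depend on $\epsilon$. They are therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

This property passes to marginal laws, with the score replaced by its conditional expectation (Bickel et al., 1993, Proposition A.5.5). So the densities $q_\epsilon(Y)=q(e^{-\epsilon A}Y)$ have score $\theta^\top s$, where
$$s=\sum_ts_t,\qquad s_t=E\{\sigma_P(y_t)\mid Y\}.$$

The vector field $Ay$ is divergence free and tangent to spheres. Integration by parts over centered balls gives
$$E\{\sigma_P(y_1)\mid P\}=0,\qquad E\{v(y_1)\sigma_P(y_1)^\top\mid P\}=D.\tag{S5}$$
The matrix $\Omega$ is positive definite because $P$ has a density. By (S5), $D^\top\Omega^{-1}D\preceq E(\sigma_P\sigma_P^\top\mid P)$, so $\mathcal I$ is finite. It is positive definite because, as shown in S.3, $E|D\theta|^2>0$ for $\theta\ne0$.

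*Step 2: an information identity.* Let $g(Y;U)$ be $f_h$ with $U$ in place of $O$, or, under Assumption D(1), let it be (7). Then $\int g(Y;e^{\epsilon A})q_\epsilon=0$ for all $\epsilon$, and so
$$\int g(Y;I)\frac{q_\epsilon-q}{\epsilon}=-\int\frac{g(Y;e^{\epsilon A})-g(Y;I)}{\epsilon}\,q_\epsilon .$$
After the substitution $Y\mapsto e^{\epsilon A}Y$, dominated convergence applies to the right side.

The left side is the inner product of $g\,(\sqrt{q_\epsilon}+\sqrt q)$ and $(\sqrt{q_\epsilon}-\sqrt q)/\epsilon$ in $L^2$ of Lebesgue measure. The first factor is bounded in $L^2$ and converges locally in $L^2$, hence weakly, to $2g\sqrt q$. The second converges strongly to $\theta^\top s\sqrt q/2$. Therefore
$$E(f_hs^\top)=E\{h(y_{-1})^\top D\},\qquad\text{and}\qquad E(g_Ks^\top)=J_K\ \text{ for (7)}.\tag{S6}$$

Let $H$ be the $L^2(Q)$ closure of the scalar functions $f_h$, and let $S^*$ be the coordinatewise projection of $s$ on $H$. By (S6), and renormalizing as in S.3, the closure of $\{f_h:h\text{ admissible}\}$ equals $\{f\in H^d:E(fs^\top)=I\}$. This set is nonempty, so $E(S^*S^{*\top})$ is invertible. Its element of smallest norm gives
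$$\psi=V_TS^*,\qquad V_T^{-1}=E(S^*S^{*\top}).\tag{S7}$$

Let $H_t$ be the set of functions in $L^2(Q)$ of the form $h(y_{-t})^\top v(y_t)$ with $h$ measurable. We shall use the following fact.

(F) *A symmetric function in $H_1+\dots+H_T$ belongs to $H$.*

To see this, replace each $h$ by $h1(|h|\le M)$, which converges by dominated convergence. Then approximate by bounded continuous functions in $L^2(\mu)$, and symmetrize.

*Step 3: the paths.* Let $\mathcal P_0$ be the set of distributions $P'$ with a bounded, compactly supported density and $\int v\,dP'=0$. Take $\theta\in\mathbb R^d$, $\beta\ge0$, and a finitely supported law $G'$ on $\mathcal P_0$. Let $q'$ be the density of $Y$ under $G'$.

For small $\epsilon\ge0$, let $G_\epsilon$ be the mixture $(1-\epsilon\beta)G+\epsilon\beta G'$ rotated by $e^{\epsilon A(\theta)}$. The unrotated mixture has exactly the common eigenvectors of $G$. Hence $G_\epsilon\in\mathcal M$ and $\vartheta(\Gamma_\epsilon)=\epsilon\theta+O(\epsilon^2)$.

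The function $s_0=\beta(q'/q-1)$ is bounded. Let $\mathcal U_\epsilon F(Y)=F(e^{-\epsilon A}Y)$, a strongly continuous unitary group on $L^2$ of Lebesgue measure. The square root of the density of $Y$ under $G_\epsilon$ is
$$\mathcal U_\epsilon\sqrt{q(1+\epsilon s_0)}=\sqrt q+\frac\epsilon2(\theta^\top s+s_0)\sqrt q+o(\epsilon)\quad\text{in }L^2.$$
The scores $\theta^\top s+s_0$ form a convex cone $\mathcal T$.

Every $f_h$ has mean zero under $q$ and $q'$, so $E(\psi s_0)=0$. By (S7), $E\{\psi(\theta^\top s+s_0)\}=\theta$. Thus $\psi$ is a gradient of the parameter along these paths.

Theorem 25.21 of van der Vaart (1998) gives the minimax inequality in part (1) when the scores form a convex cone and the gradient lies in their closed linear span. It remains to verify the latter condition. All the functions involved are symmetric with mean zero. So it suffices to show that
$$E(fS^*)=0\quad\text{for every symmetric, mean-zero }f\in L^2(Q)\text{ orthogonal to }\mathcal T.\tag{S8}$$
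Such an $f$ has $E(fs)=0$ and $\int f\,d(P')^{\otimes T}=0$ for all $P'\in\mathcal P_0$. It is locally square integrable for Lebesgue measure.

*Step 4: representation of $f$.* Let $\mathcal N$ be the space of bounded, compactly supported functions $w$ with $\int vw=0$. It contains the indicator of every ball centered at the origin.

Take $w\in\mathcal N$ and a centered ball $B_0$ containing its support. For all large $M$, the function $w+M1_{B_0}$ is a positive multiple of a density in $\mathcal P_0$. The polynomial $M\mapsto\int f\,(w+M1_{B_0})^{\otimes T}$ therefore vanishes identically, and in particular at $M=0$. Since $f$ is symmetric, polarization gives $\int f\,w_1\otimes\dots\otimes w_T=0$ for all $w_1,\dots,w_T\in\mathcal N$.

Fix a ball $B$; under Assumption D(2), take the ball given there. Put $a(y)=(\int_Bvv^\top)^{-1}v(y)1_B(y)$ and
$$(L_tF)(Y)=v(y_t)^\top\int a(x)F(y_1,\dots,y_{t-1},x,y_{t+1},\dots,y_T)\,dx.$$
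For any bounded, compactly supported $w_t$, the function $\tilde w_t=w_t-a^\top\int vw_t$ belongs to $\mathcal N$. By Fubini's theorem,
$$\int\Big\{\prod_t(I-L_t)f\Big\}\,w_1\otimes\dots\otimes w_T=\int f\,\tilde w_1\otimes\dots\otimes\tilde w_T=0.$$
Hence
$$\prod_{t=1}^T(I-L_t)f=0\quad\text{almost everywhere.}\tag{S9}$$

*Step 5: proof of (S8) under Assumption D(2).* The conditional density of $y_t$ given $y_{-t}$ is a mixture of the $\pi_P$. So it is at least $c$ on $B$, and $E\{|v(y_t)|^2\mid y_{-t}\}\le C'$ for a constant $C'$. By the Cauchy–Schwarz inequality,
$$E\{(L_tF)^2\mid y_{-t}\}\le\frac{C'}{c}\Big(\int|a|^2\Big)E(F^2\mid y_{-t}).$$
Thus $L_t$ maps $L^2(Q)$ into $H_t$. Telescoping (S9) gives $f=\sum_tL_t\prod_{r<t}(I-L_r)f$, so $f\in H$ by (F). Then $E(fS^*)=E(fs)=0$.

*Step 6: proof of (S8) and of part (2) under Assumption D(1).* Let $\mathcal R$ be the finite group generated by $-I,R_1,\dots,R_k$. Let $M_t$ average a function over the action of $\mathcal R$ on $y_t$. The law $Q$ and the conditional law of $P$ given $Y$ are invariant under these actions. Hence the $M_t$ are commuting orthogonal projections on $L^2(Q)$, and the operators
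$$N_t=(I-M_t)\prod_{r\ne t}M_r$$
are mutually orthogonal projections. Put $N=\sum_tN_t$.

The $(j,l)$ coordinates of $v$ and $\sigma_P$ change sign under $R_j$, and the first $p$ coordinates of $v$ change sign under $-I$. Therefore
$$M_tv(y_t)=0,\qquad M_tL_t=0,\qquad N_ts_t=s_t,\qquad N_tH_r=\{0\}\ \ (r\ne t).$$

By (S5), $E\{v(y_t)s_t^\top\mid y_{-t}\}=E(D\mid y_{-t})$. Conditional least squares shows that the projection of $s_t$ on $H_t$ is
$$S_t=E(D\mid y_{-t})^\top E(\Omega\mid y_{-t})^{-1}v(y_t).$$
The conditional expectations are invariant under $\mathcal R$ in each argument, so $N_tS_t=S_t$. It follows that $s_t-S_t$ is orthogonal to $H_r$ for every $r$. By (F), $S^*=\sum_tS_t$. In particular, $NS^*=S^*$. The $S_t$ are mutually orthogonal, so (S7) gives (5).

Now apply $N_t$ to (S9). Operators acting on different coordinates commute, $M_r(I-L_r)=M_r$, and $(I-M_t)(I-L_t)=I-M_t-L_t$. We obtain
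$$N_tf=L_t\prod_{r\ne t}M_rf.$$
The left side is in $L^2(Q)$ and the right side has the form $h(y_{-t})^\top v(y_t)$. Hence $N_tf\in H_t$. Since $Nf$ is symmetric, $Nf\in H$ by (F). Therefore
$$E(fS^*)=E\{(Nf)S^*\}=E\{(Nf)s\}=E(fs)=0.$$

This proves (S8), and with it the lower bound. By Theorem 3, the gradient property and Le Cam's third lemma, the centered estimator converges to $N(0,V_T)$ along every path. Part (1) follows.

*Step 7: part (3).* Let $h$ be admissible for $T$ observations. Average $f_h$ over the $T+1$ subsets of size $T$ of $y_1,\dots,y_{T+1}$. The result is $f_{h^+}$ for an admissible $h^+$. Given $P$, it is a mean-zero U-statistic, so its covariance is at most $T/(T+1)$ times that of $f_h$. By (S4), and letting $f_h\to\psi$, we get $(T+1)V_{T+1}\preceq TV_T$.

Next, let $\zeta=\sum_tD^\top\Omega^{-1}v(y_t)$. Conditioning on $P$ gives $E(\zeta\zeta^\top)=T\mathcal I$ and $E(f_h\zeta^\top)=I$ for admissible $h$. The matrix Cauchy–Schwarz inequality yields $TV_T\succeq\mathcal I^{-1}$.

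For the reverse bound, let $h$ be a bounded continuous function of $y_1,\dots,y_m$ with $E(h^\top D)=I$, and let $T>m$. The symmetrization of $(T-m)^{-1}h^\top\sum_{t>m}v(y_t)$ is $f_{h'}$ for an admissible $h'$. Its covariance is at most $E(h^\top\Omega h)/(T-m)$. Hence $\lim_TTV_T\preceq E(h^\top\Omega h)$.

The function $h^\circ=\Omega^{-1}D\mathcal I^{-1}$ satisfies $E(h^{\circ\top}D)=I$ and $E(h^{\circ\top}\Omega h^\circ)=\mathcal I^{-1}$. By the strong law of large numbers, it is a measurable function of $(y_1,y_2,\dots)$. Truncate it, and approximate the truncation by bounded continuous functions of finitely many $y_t$, in mean square with the integrable weight $1+\mathrm{tr}\,\Omega+\|D\|^2$. After renormalization, we obtain functions $h$ as above with $E(h^\top\Omega h)\to\mathcal I^{-1}$. ∎

### S.5 *Proof of Theorem 5*

Under Assumption D(1), the functions (7) have mean zero. Let $H'$ be the closed linear span of their coordinates. The $\phi_a$ span a dense subspace of $L^2(Q)$, and $Y\mapsto R_jY$ preserves $Q$. Hence $H'$ contains $F(Y)-F(R_jY)$ for every $F\in L^2(Q)$.

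The $(j,l)$ coordinate of $s$ changes sign under $Y\mapsto R_jY$, so it belongs to $H'$. The matrix $\mathcal J_T$ is invertible because $\mathcal J_T\succeq E(S^*S^{*\top})=V_T^{-1}$.

By (S6), $J_K=E(g_Ks^\top)$. Approximating $s$ by linear combinations of the coordinates of $g_K$ shows that some $J_K$ has rank $d$. Renormalizing as in S.3, the closure in Lemma S1 is $\{f\in(H')^d:E(fs^\top)=I\}$. Its element of smallest norm is $\mathcal J_T^{-1}s$. Lemma S1 and the central limit theorem give the first assertion.

For Gaussian $P$, we have $\sigma_P(y)^\top\theta=y^\top A(\theta)^\top\Sigma^{-1}y$, which by (1) is a linear function of $v(y)$. By (S5), $\sigma_P=D^\top\Omega^{-1}v$. Thus $s=E(\zeta\mid Y)$, and $\mathcal J_T\preceq E(\zeta\zeta^\top)=T\mathcal I$. Theorem 4(3) now shows that $V_T^{-1}/T$ and $\mathcal J_T/T$ both converge to $\mathcal I$. ∎
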